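\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{On Network-Independent Step-Sizes for Distributed Mirror Descent: A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed gradient descent with integral feedback converges with a step-size that does not depend on the network. We ask whether this remains true for distributed mirror descent (MD), in which the agents average their dual variables. The answer is decided by the condition numbers $\kappa_f$ and $\kappa_\phi$ of the local objectives and of the distance generating function. For a fixed integral gain, all sufficiently small step-sizes work on all networks if and only if $(\sqrt{\kappa_f}-1)(\sqrt{\kappa_\phi}-1)\le2$. Up to this threshold, and for moderate integral gains, the admissible step-sizes are exactly the Euclidean ones. Beyond it, the safe step-size is asymptotically proportional to the spectral gap, and we find the constant in closed form. The obstruction is a persistent oscillation, which occurs even for quadratic objectives and coexists with a locally stable optimum. We also prove explicit exponential and $O(1/k)$ rates for arbitrary condition numbers, and we show that no tuning recovers the additive iteration complexity of the Euclidean method.
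\end{abstract}

\section{Introduction}
In distributed optimization, $n$ agents placed on the nodes of a graph exchange messages with their neighbors in order to solve
\begin{equation}\label{problem}
\min_{x\in\R^d}\Big\{f(x)\triangleq\frac1n\sum_{i=1}^nf_i(x)\Big\},
\end{equation}
where $f_i$ is known only to agent $i$. For smooth convex objectives, a local gradient step, an averaging step and an integrator of the disagreement together give exact convergence with a constant step-size. The best known method of this kind, EXTRA \cite{extra}, has two attractive properties. Its step-size can be chosen without knowing the spectral gap $\delta$ of the network. Moreover, up to logarithms, its iteration complexity is the \emph{sum} $\kappa_f+1/\delta$, where $\kappa_f$ is the condition number of the objectives \cite{lilin}.

Mirror descent (MD) \cite{nemirovsky} replaces the Euclidean geometry by that of a distance generating function (DGF) $\phi$. Sun, Fazlyab and Shahrampour \cite{sfs} introduced a distributed MD in which both the averaging and the integrator act on the dual variables $\nabla\phi(x_i)$. For strongly convex and smooth $\phi$, they derived linear matrix inequalities (LMIs) whose feasibility certifies convergence. Their method contains EXTRA, and its linearization at the optimum is the Euclidean method in other coordinates. One may therefore expect it to inherit both properties above.

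In this paper, we show that it need not inherit either of them. Network-independent step-sizes survive precisely when
\begin{equation}\label{threshold}
(\sqrt{\kappa_f}-1)(\sqrt{\kappa_\phi}-1)\le2,
\end{equation}
where $\kappa_\phi$ is the condition number of $\phi$. We first prove exponential convergence with a network-independent step-size under \eqref{threshold}, equality included (Theorem~\ref{thm:below}). We then give explicit step-sizes and rates for all condition numbers, and for merely convex objectives (Theorem~\ref{thm:general}). Next, we construct non-convergent trajectories whenever \eqref{threshold} fails (Theorem~\ref{thm:orbit}). The last two results match. Beyond the threshold, the range of safe step-sizes ends at
\[
\eta_{\max}(\delta)=(1+o(1))\,\frac{(1-\beta)\,\delta}{\nu}\qquad(\delta\to0),
\]
where $\beta$ is the integral gain and $\nu$ is the explicit constant in \eqref{nu} (Corollary~\ref{cor:margin}). For fixed $\beta$ and $\kappa_f,\kappa_\phi\ge9$, the worst-case complexity on poorly connected networks becomes the \emph{product} $\kappa_f\kappa_\phi/\delta$ (Corollary~\ref{cor:complexity}).

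\subsection{Related Literature}
\subsubsection{Distributed Optimization}
Network-independent step-sizes in the Euclidean setting appear in \cite{extra,nids}. The optimal range for EXTRA with mixing matrix $W$ and $L_f$-smooth objectives is $\eta L_f<(5+3\lambda_{\min}(W))/4$; see Li and Yan \cite{liyan} and the references there. Our quadratic Lyapunov function is a one-parameter variant of those used in this literature, and Theorem~\ref{thm:below} extends the optimal range to non-quadratic DGFs.

For MD with integral feedback on the primal variables, local exponential convergence in continuous time is proved in \cite{sunlinear}, and an $O(1/k)$ rate in discrete time in \cite{rlc}. The work closest to ours is \cite{sfs}. Its rates for the distributed method are numerical, and its LMIs turn out to be infeasible beyond \eqref{threshold} (Remark~\ref{rem:lmi}). More recently, Qiu et al.\ \cite{qiu} obtained an $O(1/k)$ stationarity rate for gradient tracking with dual mixing, for nonconvex objectives and a broad class of DGFs. All of these results are sufficient conditions. We are not aware of earlier work showing that the DGF can force the step-size to depend on the network.

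\subsubsection{Quadratic Constraints and Cycles}
Quadratic constraints (QCs) were brought to the analysis of algorithms in \cite{lessard}. Li et al.\ \cite{popov} used them to obtain tight rates for centralized MD. They pointed out that $\nabla f\circ\nabla\phi^\star$ need not be monotone, and that the Bregman divergence acts as a Popov term in the Lyapunov function. We use a term of this type as well. Inequality \eqref{threshold} itself is classical in matrix analysis: it is the condition on two condition numbers that makes $AB+BA$ positive semi-definite for all positive definite $A,B$, and $-2\nu$ is the corresponding lower bound on the eigenvalues \cite{strang,nicholson}. What is new is that this bound decides the stability of distributed MD. Matrices alone do not suggest this, since for a quadratic DGF the algorithm is Euclidean after a change of variables, whatever $\kappa_\phi$ is. The idea of refuting convergence by a cycle, and in particular by a rotating one, comes from work on the heavy-ball method \cite{lessard,goujaud}.

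\section{Preliminaries}
\subsection{Notations}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{v}_A^2=v^\top Av$, and $A^\dagger$ for the pseudo-inverse. Vectors without an agent index are stacked over the agents, and an $n\times n$ matrix acts on them through its Kronecker product with $I_d$. The projection onto the disagreement subspace is $\Pi=I_n-\frac1n\mathbf 1_n\mathbf 1_n^\top$. In proofs, a superscript $+$ marks the next iterate, and $\Delta V=V^+-V$.

The class of $\mu$-strongly convex and $L$-smooth functions is $\Sc(\mu,L)$. The conjugate of $h$ is $h^\star$, and $\Dc_h(x,x')=h(x)-h(x')-\ip{\nabla h(x')}{x-x'}$. For $\mu>0$, we have $h\in\Sc(\mu,L)$ if and only if $h^\star\in\Sc(1/L,1/\mu)$, and then $\nabla h^\star=(\nabla h)^{-1}$. The following facts are standard \cite[Sec.~2.1]{nesterov}.

\begin{proposition}\label{prop:qc}
Let $h\in\Sc(\mu,L)$, $x=x'-x''$ and $u=\nabla h(x')-\nabla h(x'')$. Then $\Dc_h(x',x'')\ge\norm u^2/(2L)$, and
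\begin{equation}\label{qc}
(\mu+L)\ip ux\ge\mu L\norm x^2+\norm u^2,\qquad\text{that is,}\qquad\Big\|u-\frac{L+\mu}2x\Big\|\le\frac{L-\mu}2\norm x.
\end{equation}
\end{proposition}

\subsection{Distributed Mirror Descent Algorithm}
\begin{assumption}\label{as:functions}
We have $f_i\in\Sc(\mu_f,L_f)$ and $\phi\in\Sc(\mu_\phi,L_\phi)$, with $\mu_f\ge0$ and $L_f,\mu_\phi>0$. Problem \eqref{problem} has a minimizer $x_\star$.
\end{assumption}

\begin{assumption}\label{as:network}
The mixing matrix is $W=I_n-\Lambda$, where $\Lambda=\eta_2\Lc$, $\eta_2>0$, and $\Lc$ is the Laplacian of a connected undirected graph with $n\ge2$ nodes. Moreover, $\norm\Lambda\le1$.
\end{assumption}

Both assumptions are in force throughout. The \emph{spectral gap} $\delta$ is the smallest positive eigenvalue of $\Lambda$. Given a step-size $\eta>0$ and an integral gain $\beta\in(0,1)$, distributed MD is
\begin{equation}\label{dmd}
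\begin{aligned}
z^{(k+1)}&=Wz^{(k)}-y^{(k)}-\eta u^{(k)}, & x_i^{(k)}&=\nabla\phi^\star(z_i^{(k)}),\\
y^{(k+1)}&=y^{(k)}+\beta\Lambda z^{(k)}, & u_i^{(k)}&=\nabla f_i(x_i^{(k)}).
\end{aligned}
\end{equation}
In \cite{sfs} the integrator is $y/\beta$, and $\eta=\beta=\eta_1$. The update \eqref{dmd} is that algorithm applied to the objectives $(\eta/\beta)f_i$, so separating the two gains only makes the scale of the objectives explicit. The choice $\beta=\frac12$, $\phi=\frac12\norm\cdot^2$ gives EXTRA. We set
\[
\kappa_f=\frac{L_f}{\mu_f},\qquad\kappa_\phi=\frac{L_\phi}{\mu_\phi},\qquad\kappa=\kappa_f\kappa_\phi,\qquad\ell=\frac{L_f}{\mu_\phi},\qquad\alpha=\eta\ell.
\]
Each map $\nabla f_i\circ\nabla\phi^\star$ is $\ell$-Lipschitz, so $\alpha$ is the normalized step-size.

We say that \eqref{dmd} \emph{converges} if, for $y^{(0)}=0$ and every $z^{(0)}$, all $x_i^{(k)}$ tend to a common minimizer. For worst-case statements, one may equally allow any $y^{(0)}$ with $\sum_iy_i^{(0)}=0$. Indeed, adding $\ip{y_i^{(0)}}{x}/\eta$ to each $f_i$ and starting the integrator at zero changes neither $f$ nor the sequence $z^{(k)}$. We thus work with states $\xi=(z,y)$ satisfying $\sum_iy_i=0$, a condition that \eqref{dmd} preserves. The fixed point $\xi^\star$ associated with $x_\star$ has $x_i^\star=x_\star$, $z_i^\star=z_\star\triangleq\nabla\phi(x_\star)$, $u_i^\star=\nabla f_i(x_\star)$ and $y^\star=-\eta u^\star$.

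\subsection{A Quadratic Constraint for the Composition}
Define $c=\frac{L_f+\mu_f}2$, $r=\frac{L_f-\mu_f}2$, $a=\frac{r^2(\mu_\phi+L_\phi)}{2c\mu_\phi L_\phi}$, and
\begin{equation}\label{nu}
\nu\triangleq\frac a2-\frac c{\mu_\phi+L_\phi}=\frac{(L_f-\mu_f)^2(L_\phi-\mu_\phi)^2-16\mu_fL_f\mu_\phi L_\phi}{8\mu_\phi L_\phi(L_f+\mu_f)(L_\phi+\mu_\phi)}\le\frac\ell8.
\end{equation}
Since $(\kappa_f-1)(\kappa_\phi-1)-4\sqrt\kappa=(\sqrt\kappa-1)^2-(\sqrt{\kappa_f}+\sqrt{\kappa_\phi})^2$, condition \eqref{threshold} is equivalent to $\nu\le0$ when $\mu_f>0$. When $\mu_f=0$, we have $\nu>0$ for every $\kappa_\phi>1$.

\begin{lemma}\label{lem:composite}
Let $z$ be the difference of two points, and let $x$ and $u$ be the corresponding differences of $\nabla\phi^\star$ and $\nabla f_i\circ\nabla\phi^\star$. Then, for every $w\in\R^d$,
\begin{equation}\label{composite}
\ip uw\ge c\ip x{w-z}-\frac a2\big(\norm w^2-\norm z^2\big)-\nu\norm z^2.
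\end{equation}
In particular, $\ip uz\ge-\nu\norm z^2$. If $\nu\ge0$, there are symmetric $2\times2$ matrices $H$ and $M$, with spectra in $[\mu_f,L_f]$ and $[1/L_\phi,1/\mu_\phi]$, such that $e_1^\top HMe_1=-\nu$.
\end{lemma}
\begin{proof}
By \eqref{qc} for $f_i$ and Young's inequality,
\[
\ip uw\ge c\ip xw-r\norm x\norm w\ge c\ip xw-\frac{c\mu_\phi L_\phi}{\mu_\phi+L_\phi}\norm x^2-\frac a2\norm w^2.
\]
By \eqref{qc} for $\phi$, we have $c\ip xz-\frac{c\mu_\phi L_\phi}{\mu_\phi+L_\phi}\norm x^2\ge(\frac a2-\nu)\norm z^2$. This proves \eqref{composite}.

Suppose $\nu\ge0$, and let $t=\frac r{2c}(\mu_\phi^{-1}+L_\phi^{-1})\le1/\mu_\phi$. Since $\nu=c(\mu_\phi L_\phi t^2-1)/(\mu_\phi+L_\phi)$, we also have $t\ge1/L_\phi$. Rotating $\operatorname{diag}(1/L_\phi,1/\mu_\phi)$ therefore gives a matrix $M$ for which $x=Me_1$ has norm $t$. Let $H=cI+rU$, where $U$ is a reflection with $Ux=-te_1$. For $w=z=e_1$ and $u=Hx$, the three inequalities above are equalities.
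\end{proof}

\section{Convergence Analysis of Distributed Mirror Descent}
Both results of this section rest on an identity for the linear part of \eqref{dmd}. For $\theta\in[\frac12,\frac1\beta-\frac12]$, let
\[
b=1-\frac\beta2-\theta\beta\ge0,\qquad G=2I_n-\Big(1-\frac\beta2\Big)\Lambda\succ I_n,
\]
and define the quadratic form
\begin{equation}\label{Q}
Q(z,y)=\frac1{2\beta}\norm{y+\theta\beta\Lambda z}_{\Lambda^\dagger}^2+\frac14\norm z_G^2+\frac{(2\theta-1)b}4\norm z_\Lambda^2.
\end{equation}
It is positive definite on the pairs with $\Pi y=y$.

\begin{lemma}\label{lem:energy}
Let $\Pi y=y$, $z^+=Wz-y-e$, $y^+=y+\beta\Lambda z$ and $Z=z^+-z$, where $e$ is arbitrary. Then
\[
Q(z^+,y^+)-Q(z,y)=-\ip e{z+\theta Z}-\frac{2\theta-1}4\norm Z_G^2-b\,\norm{z+Z/2}_\Lambda^2.
\]
\end{lemma}
The proof is given in the appendix.

\subsection{Exponential Convergence with a Network-Independent Step-Size}
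\begin{theorem}\label{thm:below}
Assume that $\mu_f>0$ and that \eqref{threshold} holds. Let $\theta_\phi=(1+\sqrt{\kappa_\phi})/2$ and $\theta=\min\{\theta_\phi,\frac1\beta-\frac12\}$. If
\begin{equation}\label{stepbelow}
\alpha<\frac{2\theta-1}{2\theta-1+(1-\theta/\theta_\phi)^2}\,\lambda_{\min}(G),
\end{equation}
then \eqref{dmd} converges exponentially. In particular:
\begin{enumerate}
\item Every step-size $\eta\le(1-\beta)\mu_\phi/L_f$ gives exponential convergence on every network.
\item If $\beta\le2/(2+\sqrt{\kappa_\phi})$, then on any given network \eqref{dmd} converges for all problems in the class if and only if $\alpha<2-(1-\frac\beta2)\norm\Lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
Condition \eqref{threshold} says that $\mu_f\ge L_f(1-1/\theta_\phi)^2$. We may thus apply Lemma~\ref{lem:composite} with this lower bound in place of $\mu_f$. Its constants then satisfy
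\[
\nu=0,\qquad a=\frac\ell{2\theta_\phi^2},\qquad\frac c{\mu_\phi}-a=\ell\Big(1-\frac1{\theta_\phi}\Big).
\]
Let $Z=z^+-z$, $D=\sum_i\Dc_{\phi^\star}(z_i,z_\star)$ and $P=cD-\frac a2\norm{z-z^\star}^2$. Smoothness of $\phi^\star$ gives $\ip{x-x^\star}Z\ge\Delta D-\norm Z^2/(2\mu_\phi)$. For $w=z-z^\star+\theta Z$, we also have
\[
\norm w^2-\norm{z-z^\star}^2=\theta\,\Delta\norm{z-z^\star}^2+\theta(\theta-1)\norm Z^2.
\]
Summing \eqref{composite} over the agents therefore yields
\[
\ip{u-u^\star}w\ge\theta\Delta P-\Big(\frac{c\theta}{2\mu_\phi}+\frac{a\theta(\theta-1)}2\Big)\norm Z^2=\theta\Delta P-\frac\ell4\Big[2\theta-1+\Big(1-\frac\theta{\theta_\phi}\Big)^2\Big]\norm Z^2.
\]
Consider the Lyapunov function $V=Q(z-z^\star,y-y^\star)+\eta\theta P$. Lemma~\ref{lem:energy} with $e=\eta(u-u^\star)$, together with \eqref{stepbelow}, gives $\Delta V\le-\epsilon\norm Z^2$ for a constant $\epsilon>0$. Although $P$ can be negative,
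\[
V\ge\frac14\Big(\lambda_{\min}(G)-\frac{\alpha\theta}{\theta_\phi^2}\Big)\norm{z-z^\star}^2\ge0,
\]
because $\theta\le\theta_\phi\le\theta_\phi^2$ and $\alpha<\lambda_{\min}(G)$. Hence $\sum_k\norm{Z^{(k)}}^2\le V^{(0)}/\epsilon\le C\norm{\xi^{(0)}-\xi^\star}^2$, with $C$ independent of $\xi^{(0)}$. Exponential convergence follows from Lemma~\ref{lem:sum} in the appendix.

The fraction in \eqref{stepbelow} equals $1$ if $\theta=\theta_\phi$, which happens exactly when $\beta\le2/(2+\sqrt{\kappa_\phi})$. Otherwise it is at least $\frac{2\theta-1}{2\theta}=\frac{2(1-\beta)}{2-\beta}\ge1-\beta$. This proves 1) and the sufficiency in 2).

For the necessity, take $f_i=\frac{L_f}2\norm\cdot^2$ and $\phi=\frac{\mu_\phi}2\norm\cdot^2$. For each positive eigenvalue $\lambda$ of $\Lambda$ and each root $s$ of
\begin{equation}\label{charpoly}
(s-1)^2+(\lambda+\alpha)(s-1)+\beta\lambda,
\end{equation}
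there is a trajectory $z^{(k)}=\operatorname{Re}(s^k)z^{(0)}$ with $\Lambda z^{(0)}=\lambda z^{(0)}\ne0$. If $\alpha\ge2-(1-\frac\beta2)\lambda$, then \eqref{charpoly} is non-positive at $s=-1$, so it has a root $s\le-1$.
\end{proof}

For $\beta=\frac12$, part 2) gives the optimal range of EXTRA \cite{liyan} for all $\kappa_\phi\le4$ satisfying \eqref{threshold}. This range does not shrink as the threshold is approached.

\subsection{Exponential and $O(1/k)$ Convergence for Arbitrary Condition Numbers}
When $\nu>0$, the gradients can feed energy into the disagreement at a rate of up to $\eta\nu$, while averaging damps the slowest mode at rate $(1-\beta)\delta$. The next theorem shows that, for small $\delta$, the algorithm converges as soon as the damping prevails.

\begin{theorem}\label{thm:general}
Suppose that, for some $\gamma\in(0,1-\beta]$,
\begin{equation}\label{stepgeneral}
\eta\nu\le(1-\beta-\gamma)\delta\qquad\text{and}\qquad\alpha\le\frac\gamma{32}(\beta\delta)^{3/4}.
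\end{equation}
Then \eqref{dmd} converges. With the Lyapunov function $V$ defined in \eqref{Vgeneral}, the averages $\bar x_i^{(K)}=\frac1K\sum_{k=0}^{K-1}x_i^{(k)}$ satisfy
\[
\sum_{i=1}^n\Big(f(\bar x_i^{(K)})-f(x_\star)\Big)\le\frac{4V^{(0)}}{\eta\mu_\phi K}.
\]
If $\mu_f>0$, then $V^{(k)}$ and $\norm{x^{(k)}-x^\star}^2$ are $O\big((1-\min\{\frac\alpha{4\kappa},\frac{\gamma\beta\delta}{100}\})^k\big)$.
\end{theorem}

The proof is given in the appendix. It measures the average of the dual variables by a Bregman divergence, and measures the disagreement by $Q$, relative to a reference that moves with this average.

\begin{remark}[Comparison with the LMI Certificates]\label{rem:lmi}
The LMIs of \cite[Sec.~IV]{sfs} use a purely quadratic Lyapunov function. Their consensus block (index $i=2$ there), evaluated at $y=v=0$, implies $\norm{z-\eta_1u}\le\norm z$ for all $(z,x,u)$ obeying the QCs of $f_i$ and $\phi$. If $\nu>0$, the triple $(e_1,Me_1,HMe_1)$ from Lemma~\ref{lem:composite} violates this for every $\eta_1>0$. Those LMIs therefore certify no step-size beyond \eqref{threshold}, and none for convex objectives unless $\kappa_\phi=1$. Theorem~\ref{thm:general} covers both cases.
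\end{remark}

\section{Non-Convergence of Distributed Mirror Descent}
\subsection{Persistent Oscillations Beyond the Threshold}
We now show that the worst-case energy supply can be sustained forever. One pair of Hessians cannot do this: the product $HM$ has positive eigenvalues, and it turns an oscillation toward a direction in which it is damped. We use two pairs that are reflections of each other, so that their turning effects cancel. All agents share the same DGF, so we let two groups of agents see different Hessians of it by making them oscillate at very different amplitudes.

\begin{theorem}\label{thm:orbit}
Assume $\nu>0$ and fix $\sigma\in(0,1)$. There is a constant $c_0\in(0,1]$, depending only on $\mu_f/L_f$, $\kappa_\phi$ and $\sigma$, with the following property. If $0<\delta\le\frac15$ and
\begin{equation}\label{window}
\frac{(1-\beta)\delta}{\sigma\nu}\le\eta\le\frac{c_0\sqrt{\beta\delta}}\ell,
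\end{equation}
then there exist a network with spectral gap $\delta$, strongly convex quadratics $f_i\in\Sc(\mu_f,L_f)$ on $\R^4$, a $C^\infty$ DGF $\phi\in\Sc(\mu_\phi,L_\phi)$, and a trajectory of \eqref{dmd} with $y^{(0)}=0$, such that each $\norm{x_i^{(k)}-x_\star}$ is positive and independent of $k$.
\end{theorem}
\begin{proof}
Dividing $f_i$ by $L_f$ and $\phi$ by $\mu_\phi$ replaces $(\eta,\nu)$ by $(\eta\ell,\nu/\ell)$. We may thus assume $L_f=\mu_\phi=\ell=1$. Put $\nu'=(1-\beta)\delta/\eta\in(0,\sigma\nu]$.

\emph{Step 1: The Hessians.} Since $\nu>0$, the intervals $[\mu_f,1]$ and $[1/L_\phi,1]$ are non-degenerate. Move the two matrices of Lemma~\ref{lem:composite} linearly, over a parameter $t\in[0,1]$, to the midpoints of these intervals times the identity. The number $e_1^\top HMe_1$ moves continuously from $-\nu$ to a positive value. Fix $t_0>0$ at which it is still at most $-\sigma\nu$. At some $t\ge t_0$ we obtain matrices, again called $H$ and $M$, with
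\[
HMe_1=(-\nu',\tau)^\top,\qquad\nu'^2+\tau^2\le1.
\]
Their spectra stay at distance at least $2\epsilon$ from the endpoints of the intervals, where $\epsilon>0$ depends only on $\mu_f$, $L_\phi$ and $\sigma$. Let $R\ge3$ be the integer that Lemma~\ref{lem:glue} in the appendix associates with $\epsilon$.

\emph{Step 2: The network.} Let $n_0=2+2R^2$, and let $v\in\R^{n_0}$ have one entry $R$, one entry $-R$, and $R^2$ entries equal to each of $1$ and $-1$. Obtain $v'$ from $v$ by changing the signs of the entries $\pm1$. The vectors $\mathbf 1,v,v'$ are pairwise orthogonal, and $\norm v^2=4R^2$. The matrix
\[
\Lc_0=R^2(n_0I-\mathbf 1\mathbf 1^\top)-vv^\top
\]
is a Laplacian with integer edge weights $a_{ij}=R^2+v_iv_j\in[0,2R^2]$. Its eigenvalues are $0$ on $\mathbf 1$, $\lambda_-=2R^2(R^2-1)$ on $v$, and $\lambda_+=2R^2(R^2+1)$ on the orthogonal complement of these two vectors.

To obtain an unweighted graph, set $\eta_2=\delta/\lambda_-$ and $N=\lfloor1/\eta_2\rfloor-2\lambda_+$. Since $1/\eta_2\ge5\lambda_-\ge3\lambda_+$, we have $N\ge\lambda_+$. Replace node $i$ by a clique $\{i\}\times\mathbb Z_N$. For $i\ne j$, join $(i,p)$ to $(j,q)$ when $(p+q)\bmod N<a_{ij}$. The Laplacian $\Lc$ of this graph acts as $\Lc_0$ on vectors that are constant on each clique. On the orthogonal complement its spectrum lies in $[N,N+2\lambda_+]$, because the cliques contribute $NI$ and each node has at most $\lambda_+$ other neighbors. Hence $\Lambda=\eta_2\Lc$ satisfies Assumption~\ref{as:network} and has spectral gap $\delta$. Extending $v$ and $v'$ to be constant on cliques, we get
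\[
\Lambda v=\delta v,\qquad\Lambda v'=\delta'v',\qquad\delta'=\delta+\frac{2\delta}{R^2-1}.
\]

\emph{Step 3: The oscillation.} Identify $\R^4$ with $\C^2$, so that Hermitian matrices become symmetric ones with the same spectrum. Choose $s\in\C$ with $|s|=1$ and $|s-1|^2=\beta\delta$. The sequences
\begin{equation}\label{wave}
z^{(k)}=s^k\zeta,\qquad y^{(k)}=s^k\frac\beta{s-1}\Lambda\zeta,\qquad u^{(k)}=s^k\omega
\end{equation}
satisfy the two linear updates of \eqref{dmd} if $Y(\Lambda)\zeta=-\eta\omega$, where
\[
Y(\lambda)\triangleq s-1+\lambda+\frac{\beta\lambda}{s-1}=(1-\beta)\lambda+\beta(\lambda-\delta)\frac s{s-1}.
\]
The last equality uses $(s-1)^2=-s|s-1|^2$. Thus $Y(\delta)=\eta\nu'$. Since $s/(s-1)$ has real part $\frac12$, we also have $|Y(\delta')|\ge\beta(\delta'-\delta)/|s-1|\ge2\sqrt{\beta\delta}/R^2$. With $\chi=-\eta\tau/Y(\delta')$, the equation $Y(\Lambda)\zeta=-\eta\omega$ is solved by
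\[
\zeta_i=(v_i,\ \chi v_i')^\top,\qquad\omega_i=(-\nu'v_i,\ \tau v_i')^\top,
\]
where $i$ now ranges over all agents.

\emph{Step 4: The functions.} Define
\[
B=I-\frac\eta{Y(\delta')}\begin{bmatrix}0&0\\\tau&\nu'\end{bmatrix},\qquad H_+=BHB^*,\qquad M_+=(B^*)^{-1}MB^{-1},
\]
where $B^*$ is the conjugate transpose. By \eqref{window}, $\norm{B-I}\le c_0R^2/2$. Choose $c_0$, in terms of $\epsilon$ and $R$ only, so small that $B$ is invertible, $|\chi|\le1$, $\norm{H_+-H}\le\epsilon$ and $\norm{M_+-M}\le\epsilon$. The matrix $B$ maps $e_1$ to $(1,\chi)^\top$ and fixes $(-\nu',\tau)^\top$. Therefore
\[
H_+M_+(1,\chi)^\top=BHMe_1=(-\nu',\tau)^\top.
\]
Let $J=\operatorname{diag}(1,-1)$, $H_-=JH_+J$ and $M_-=JM_+J$. Then
\begin{align*}
|v_i|=R&\ \Longrightarrow\ \omega_i=H_+M_+\zeta_i\ \text{ and }\ \norm{\zeta_i}\ge R,\\
|v_i|=1&\ \Longrightarrow\ \omega_i=H_-M_-\zeta_i\ \text{ and }\ \norm{\zeta_i}\le2.
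\end{align*}
Give the agents of the first kind the objective $\frac12x^*H_+x$, and the others $\frac12x^*H_-x$, so that $x_\star=0$. Let $\phi$ be the conjugate of the function $\psi\in\Sc(1/L_\phi,1)$ that Lemma~\ref{lem:glue} builds from $M_\pm$. It is $C^\infty$ by the inverse function theorem. Along \eqref{wave}, we have $x_i^{(k)}=s^kM_\pm\zeta_i$ and $\nabla f_i(x_i^{(k)})=s^k\omega_i$. So \eqref{wave} is a trajectory of \eqref{dmd} on which each $\norm{x_i^{(k)}}$ is a positive constant. Finally, $\sum_iy_i^{(0)}=0$, so $y^{(0)}$ can be absorbed into linear terms of the objectives.
\end{proof}

The small gap in this example is not caused by a poor choice of $\eta_2$, since $\norm\Lambda\ge\eta_2N\ge1-3\delta$. The failure is also invisible to a local analysis. Near the optimum $\phi$ is quadratic, and multiplying $z_i$ and $y_i$ by $M_-^{1/2}$ turns \eqref{dmd} into the Euclidean algorithm with $\ell$-smooth objectives. By Theorem~\ref{thm:below}, the optimum is locally exponentially stable whenever $\alpha\le1-\beta$.

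\subsection{Evaluating the Tightness of Results}
\subsubsection{The Largest Safe Step-Size}
Fix $\beta$ and the four constants in Assumption~\ref{as:functions}. Let $\eta_{\max}(\delta)$ be the supremum of all $\bar\eta$ such that \eqref{dmd} converges for every $\eta\in(0,\bar\eta]$, every problem in the class (in any dimension), and every network with spectral gap at least $\delta$.

\begin{corollary}\label{cor:margin}
If $\mu_f>0$ and \eqref{threshold} holds, then $\eta_{\max}(\delta)\ge(1-\beta)\mu_\phi/L_f$ for all $\delta$. If $\mu_f>0$ and \eqref{threshold} fails, or if $\mu_f=0$ and $\kappa_\phi>1$, then
\[
\lim_{\delta\to0}\frac{\eta_{\max}(\delta)}\delta=\frac{1-\beta}\nu=\frac{8(1-\beta)\mu_\phi L_\phi(L_f+\mu_f)(L_\phi+\mu_\phi)}{(L_f-\mu_f)^2(L_\phi-\mu_\phi)^2-16\mu_fL_f\mu_\phi L_\phi}.
\]
\end{corollary}
\begin{proof}
The first claim is part of Theorem~\ref{thm:below}. For the second, fix $\gamma\in(0,1-\beta)$ and $\sigma\in(0,1)$. For small $\delta$, every $\eta\le(1-\beta-\gamma)\delta/\nu$ satisfies \eqref{stepgeneral} on all networks with gap at least $\delta$, while $\eta=(1-\beta)\delta/(\sigma\nu)$ satisfies \eqref{window}. Let $\gamma\to0$ and $\sigma\to1$.
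\end{proof}

The threshold is low. For $\kappa_f=\kappa_\phi$ it lies at $3+2\sqrt2\approx5.83$, and for large $\kappa_f$ it lies at $\kappa_\phi\approx1+4/\sqrt{\kappa_f}$.

\subsubsection{Comparison with Distributed Gradient Descent}
One might hope to recover the additive complexity of EXTRA by tuning $\beta$ together with $\eta$. The next result, proved in the appendix, rules this out.

\begin{corollary}\label{cor:complexity}
There is an absolute constant $C$ for which the following holds. Let $9\le\kappa_f,\kappa_\phi<\infty$ and $0<\delta\le\frac15$. Suppose that $(\eta,\beta)$ guarantees $\limsup_k\norm{x^{(k)}-x^\star}^{1/k}\le\rho<1$ for all problems in the class, all initial points, and all networks with gap at least $\delta$. Then $1-\rho\le C\delta/\sqrt\kappa$. If moreover $\beta\ge C\delta$, then $1-\rho\le C\delta/\kappa$.
\end{corollary}

The second bound is attained up to a constant: Theorem~\ref{thm:general} with $\beta=\frac12$, $\gamma=\frac14$ and $\alpha=\delta/256$ gives $\rho^2\le1-\delta/(1024\kappa)$.

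\subsubsection{Impact of the Integral Gain}
Corollary~\ref{cor:margin} concerns all small step-sizes at a fixed integral gain. If the integrator is instead made slow relative to the step-size, stability on all networks can be restored, at the cost in speed that Corollary~\ref{cor:complexity} imposes.

\begin{proposition}\label{prop:slow}
If $\norm\Lambda\le\frac12$ and $\beta\kappa<\alpha<\frac12$, then \eqref{dmd} converges exponentially, whether or not \eqref{threshold} holds.
\end{proposition}

The proof, given in the appendix, views \eqref{dmd} as a descent method for a Fenchel dual problem. This idea comes from \cite{bach,hendrikx}. Together with Theorem~\ref{thm:orbit}, the proposition shows that a smaller step-size is not always the safer one.

\section{Conclusion}
We determined when distributed MD with dual averaging and integral feedback has a network-independent range of small step-sizes. The boundary is $(\sqrt{\kappa_f}-1)(\sqrt{\kappa_\phi}-1)=2$. Beyond it, the safe range ends asymptotically at $(1-\beta)\delta/\nu$, and for $\kappa_f,\kappa_\phi\ge9$ the effects of conditioning and connectivity multiply. Our negative results are worst-case statements over networks with a given gap, and we do not claim that the oscillations attract nearby trajectories. It remains open to find the threshold for specific graphs such as rings, and the exact range in Theorem~\ref{thm:below} for $\beta>2/(2+\sqrt{\kappa_\phi})$. Another open question is the best complexity over all gains, which lies between $\sqrt\kappa/\delta$ and $\kappa/\delta$.

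\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Preliminary Lemmas for Proof of Theorems}
\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Using $Z=-\Lambda z-y-e$ and $\Lambda\Lambda^\dagger y=y$, direct expansion gives
\begin{align*}
\Delta\Big[\tfrac12\norm z^2+\tfrac1{2\beta}\norm y_{\Lambda^\dagger}^2\Big]&=-\ip ez+\tfrac12\norm Z^2-(1-\tfrac\beta2)\norm z_\Lambda^2,\\
\Delta\Big[\ip yz+\tfrac{1-\beta}2\norm z_\Lambda^2\Big]&=-\ip eZ-\norm Z^2+\tfrac{1-\beta}2\norm Z_\Lambda^2+\beta\norm z_\Lambda^2,\\
\Delta\Big[\tfrac12\norm z_\Lambda^2\Big]&=\norm{z+Z/2}_\Lambda^2+\tfrac14\norm Z_\Lambda^2-\norm z_\Lambda^2.
\end{align*}
Add these identities with weights $1$, $\theta$ and $-b$. After completing the square in $y$, the brackets on the left add up to $Q$. On the right, the terms $\norm z_\Lambda^2$ cancel, and $\norm Z_\Lambda^2$ has coefficient $\frac{\theta(1-\beta)}2-\frac b4=\frac{2\theta-1}4(1-\frac\beta2)$.
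\end{proof}

\begin{lemma}\label{lem:sum}
Let $\mu_f>0$ and $Z^{(k)}=z^{(k+1)}-z^{(k)}$. If there is a constant $C$ such that $\sum_{k\ge0}\norm{Z^{(k)}}^2\le C\norm{\xi^{(0)}-\xi^\star}^2$ for every initial state with $\sum_iy_i^{(0)}=0$, then $\xi^{(k)}\to\xi^\star$ exponentially.
\end{lemma}
\begin{proof}
Let $\varepsilon_k=\norm{Z^{(k)}}+\norm{Z^{(k+1)}}$. The constants implied below do not depend on $k$ or on the initial state. Subtracting two consecutive updates gives
\[
\beta\Lambda z^{(k)}=WZ^{(k)}-Z^{(k+1)}-\eta(u^{(k+1)}-u^{(k)}),
\]
so $\Pi z^{(k)}=O(\varepsilon_k)$. Averaging the update of $z$ gives $\frac1n\sum_iu_i^{(k)}=O(\varepsilon_k)$. Hence $\nabla f(\nabla\phi^\star(\bar z^{(k)}))=O(\varepsilon_k)$ for $\bar z=\frac1n\sum_iz_i$. Strong convexity of $f$ and $\phi^\star$ now yields $z^{(k)}-z^\star=O(\varepsilon_k)$. The same bound holds for $y-y^\star=-Z-\Lambda z-\eta(u-u^\star)$.

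Applying the hypothesis from time $k$ onward, the tails $T_k=\sum_{j\ge k}\norm{\xi^{(j)}-\xi^\star}^2$ satisfy $T_k\le C'\norm{\xi^{(k)}-\xi^\star}^2=C'(T_k-T_{k+1})$. Thus $T_{k+1}\le(1-1/C')T_k$.
\end{proof}

\begin{lemma}\label{lem:glue}
For every $\epsilon>0$ there is an integer $R\ge3$ with the following property. If $m>0$ and $M_\pm$ are symmetric matrices with spectra in $[m+\epsilon,1-\epsilon]$, then some $C^\infty$ function $\psi\in\Sc(m,1)$ satisfies $\nabla\psi(z)=M_-z$ for $\norm z\le2$ and $\nabla\psi(z)=M_+z$ for $\norm z\ge R$.
\end{lemma}
\begin{proof}
Fix a $C^\infty$ function $\Gamma_0:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Take $R$ with $T\triangleq\log(R/2)\ge1$, let $\Gamma(z)=\Gamma_0(T^{-1}\log(\norm z/2))$ with $\Gamma(0)=0$, and set
\[
\psi(z)=\tfrac12z^\top M_-z+\tfrac12\Gamma(z)\,z^\top(M_+-M_-)z.
\]
Both $\norm z\norm{\nabla\Gamma(z)}$ and $\norm z^2\norm{\nabla^2\Gamma(z)}$ are $O(1/T)$ with absolute constants, and $\norm{M_+-M_-}\le1$. Hence $\nabla^2\psi$ differs from $(1-\Gamma)M_-+\Gamma M_+$ by $O(1/T)$ in norm. This is at most $\epsilon$ when $R$ is large.
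\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
Let $\bar z=\frac1n\sum_iz_i$, $\hat x_i=\nabla\phi^\star(\bar z)$ and $\hat u_i=\nabla f_i(\hat x_i)$. Define
\[
\tilde z=\Pi z,\qquad\tilde y=y+\eta\Pi\hat u,\qquad e=\eta\Pi(u-\hat u),\qquad h=\eta\Pi(\hat u^+-\hat u).
\]
Then \eqref{dmd} gives
\[
\tilde z^+=W\tilde z-\tilde y-e,\qquad\tilde y^+=\tilde y+\beta\Lambda\tilde z+h,\qquad\bar z^+=\bar z-\frac\eta n\sum_i(u_i-u_i^\star).
\]
Put $S=\eta\mu_\phi\ip{u-u^\star}{x-x^\star}\ge0$ and $\nu_+=\max\{\nu,0\}$. The first condition in \eqref{stepgeneral} also holds for $\nu_+$, and $\eta\nu_+\le\alpha$. Proposition~\ref{prop:qc}, Lemma~\ref{lem:composite} and the Lipschitz bounds give
\begin{equation}\label{bounds}
\begin{gathered}
\ip e{\tilde z}\ge-\eta\nu_+\norm{\tilde z}^2,\qquad\norm e\le\alpha\norm{\tilde z},\qquad\mu_\phi\norm{x-\hat x}\le\norm{\tilde z},\\
\eta^2\norm{u-u^\star}^2\le\alpha S,\qquad\norm h^2\le\alpha^2\eta^2\norm{u-u^\star}^2\le\alpha^3S.
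\end{gathered}
\end{equation}

\emph{Step 1: The disagreement.} Take $\theta=(1+\gamma)/2\le1$ in \eqref{Q}, so that $b\ge1-\beta-\gamma/2>0$. Write $Q=Q(\tilde z,\tilde y)$ and $Q'=Q(\tilde z^+,\tilde y^+-h)$, and note that $\norm{\tilde z}^2\le4Q$. Let
\[
Z=\tilde z^+-\tilde z,\qquad m=\tilde z+Z/2,\qquad E^2=\norm Z^2+\norm m_\Lambda^2.
\]
Since $\delta\norm m^2\le\norm m_\Lambda^2$ and $\delta\le1$, the Cauchy--Schwarz inequality gives $\norm{\tilde z}^2\le5E^2/(4\delta)$. We also have $\norm{\tilde z}^2\le\norm m^2+\norm{\tilde z}\norm Z$. Lemma~\ref{lem:energy} therefore yields
\begin{align*}
Q'-Q&\le\eta\nu_+\norm m^2+2\alpha\norm{\tilde z}\norm Z-\frac\gamma4\norm Z^2-\Big(1-\beta-\frac\gamma2\Big)\norm m_\Lambda^2\\
&\le\Big(\frac{\sqrt5\,\alpha}{\sqrt\delta}-\frac\gamma4\Big)E^2\le-\frac\gamma8E^2,
\end{align*}
where we used $\alpha\le\gamma\sqrt\delta/32$. Next, the vector
\[
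\tilde y+\theta\beta\Lambda\tilde z=-\Big(I-\frac{1-\theta\beta}2\Lambda\Big)Z-(1-\theta\beta)\Lambda m-e
\]
has norm at most $\norm Z+\norm m_\Lambda+\alpha\norm{\tilde z}\le\frac32E$. The last two terms of \eqref{Q} add up to at most $\frac12\norm{\tilde z}^2$, because $\gamma b\le1-\beta/2$. Hence $Q\le2E^2/(\beta\delta)$. With $\varrho=\gamma\beta\delta/32$, we conclude that $Q'\le(1-2\varrho)Q\le(1-\varrho)^2Q$.

Since $\sqrt{Q(\cdot,\cdot)}$ is a norm, $\sqrt{Q^+}\le(1-\varrho)\sqrt Q+\norm h/\sqrt{2\beta\delta}$. Convexity of the square and \eqref{bounds} then give
\begin{equation}\label{Qstep}
Q^+\le(1-\varrho)Q+\frac{\alpha^3S}{2\beta\delta\varrho}.
\end{equation}

\emph{Step 2: The average.} Let $D=n\mu_\phi\Dc_{\phi^\star}(\bar z,z_\star)$. By smoothness of $\phi^\star$, \eqref{bounds} and $\alpha\le\frac12$,
\[
\Delta D\le-\eta\mu_\phi\ip{\hat x-x^\star}{u-u^\star}+\frac{\eta^2}2\norm{u-u^\star}^2\le-S+\norm{\tilde z}\sqrt{\alpha S}+\frac\alpha2S\le-\frac S2+4\alpha Q.
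\]
Define
\begin{equation}\label{Vgeneral}
V=D+\frac{8\alpha}\varrho Q.
\end{equation}
The second condition in \eqref{stepgeneral} gives $4\alpha^4/(\beta\delta\varrho^2)\le\gamma^2/256\le\frac14$. Combining the bound on $\Delta D$ with \eqref{Qstep}, we obtain
\begin{equation}\label{Vstep}
\Delta V\le-\frac S4-4\alpha Q.
\end{equation}

\emph{Step 3: The rates.} Since $D=\mu_\phi\sum_i\Dc_\phi(x_\star,\hat x_i)$, we have $\frac{\mu_\phi^2}2\norm{\hat x-x^\star}^2\le D\le\frac{\mu_\phi L_\phi}2\norm{\hat x-x^\star}^2$. Together with $\mu_\phi^2\norm{x-\hat x}^2\le4Q$, this shows that $\norm{x-x^\star}^2=O(V)$. If $\mu_f>0$, it also shows that
\[
\frac\alpha{4\kappa}D\le\frac{\eta\mu_f\mu_\phi}4\Big(\norm{x-x^\star}^2+\frac{4Q}{\mu_\phi^2}\Big)\le\frac S4+\alpha Q.
\]
Hence $\Delta V\le-\frac\alpha{4\kappa}D-3\alpha Q\le-\min\{\frac\alpha{4\kappa},\frac{3\varrho}8\}V$. Since $3\varrho/8\ge\gamma\beta\delta/100$, this is the stated exponential rate.

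For any $\mu_f\ge0$, the three-point identity, Proposition~\ref{prop:qc} and Young's inequality give
\begin{align*}
\Dc_{f_i}(x_j,x_\star)&=\ip{u_i-u_i^\star}{x_i-x_\star}-\Dc_{f_i}(x_\star,x_i)+\ip{u_i-u_i^\star}{x_j-x_i}+\Dc_{f_i}(x_j,x_i)\\
&\le\ip{u_i-u_i^\star}{x_i-x_\star}+L_f\norm{x_j-x_i}^2.
\end{align*}
Average over $i$, sum over $j$, and use $\mu_\phi^2\sum_{i,j}\norm{x_i-x_j}^2\le\sum_{i,j}\norm{z_i-z_j}^2=2n\norm{\tilde z}^2$. By \eqref{Vstep},
\[
\eta\mu_\phi\sum_j\big(f(x_j)-f(x_\star)\big)\le S+8\alpha Q\le-4\Delta V.
\]
Summing over $k$ and applying Jensen's inequality proves the ergodic bound.

Finally, the iterates are bounded, $Q^{(k)}\to0$, and $f(x_j^{(k)})\to f(x_\star)$. Along a subsequence, all agents therefore tend to a common minimizer. Choose this minimizer as $x_\star$. Then $V^{(k)}$ is non-increasing and tends to zero along the subsequence, so the whole sequence converges. \qed

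\subsection{Proof of Corollary~\ref{cor:complexity}}
We first use two quadratic problems. For $f_i=\frac{\mu_f}2\norm\cdot^2$ and $\phi=\frac{L_\phi}2\norm\cdot^2$, a consensus state is multiplied by $1-\alpha/\kappa$ at each step. In \eqref{charpoly} with $\lambda=\delta$, the two values of $1-s$ have sum at least $\alpha$ and product $\beta\delta$, so one of them has modulus at most $2\beta\delta/\alpha$. Consequently,
\begin{equation}\label{linearbounds}
1-\rho\le\min\Big\{\frac\alpha\kappa,\ \frac{2\beta\delta}\alpha\Big\}.
\end{equation}

For every $\ell'\in[81\ell/\kappa,\ell]$, the problem class contains a subclass with both condition numbers equal to $9$ and with $L_f'/\mu_\phi'=\ell'$. For this subclass, \eqref{nu} equals $7\ell'/162$. Take $\sigma=162/175$, so that $\sigma\cdot7\ell'/162=\ell'/25$. The constant $c_0$ of Theorem~\ref{thm:orbit} is then absolute. If $\eta\ell'$ belonged to $[25\delta,c_0^2\beta/25]$, then \eqref{window} would hold for the subclass with the gap $\eta\ell'/25\in[\delta,\frac15]$, contradicting convergence. So this interval does not meet $[81\alpha/\kappa,\alpha]$, which leaves three cases.
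\begin{enumerate}
\item If $\alpha<25\delta$, then \eqref{linearbounds} gives $1-\rho\le25\delta/\kappa$.
\item If $81\alpha/\kappa>c_0^2\beta/25$, then \eqref{linearbounds} gives $1-\rho\le4050\,\delta/(c_0^2\kappa)$.
\item If $\beta<625\delta/c_0^2$, then multiplying the two bounds in \eqref{linearbounds} gives $(1-\rho)^2\le1250\,\delta^2/(c_0^2\kappa)$.
\end{enumerate}
Both claims follow with $C=4050/c_0^2$, since $\beta\ge C\delta$ excludes the third case. \qed

\subsection{Proof of Proposition~\ref{prop:slow}}
The condition $\beta\kappa<\alpha$ means that $\eta\mu_f/\beta>L_\phi$. So $g_i=\frac\eta\beta f_i-\phi$ is strongly convex and $\frac{\eta L_f}\beta$-smooth. Let $w=-z-y/\beta$ and $q=(\eta u+y)/\beta$. Then $w_i+q_i=\nabla g_i(x_i)$ and $\sum_i(z_i+w_i)=0$, and \eqref{dmd} becomes
\[
z^+=\tfrac12(I-2\Lambda)z+\tfrac12(z-2\beta q),\qquad w^+=(1-\beta)w+\beta(w+q).
\]
The matrix $I-2\Lambda$ is doubly stochastic. Convexity and smoothness of $\phi^\star$ therefore give
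\[
\Delta\sum_i\phi^\star(z_i)\le-\beta\ip xq+\frac{\beta^2}{\mu_\phi}\norm q^2.
\]
Each $g_i^\star$ is $\frac\beta{\eta L_f}$-strongly convex and has gradient $x_i$ at $w_i+q_i$, so
\[
\Delta\sum_ig_i^\star(w_i)\le\beta\sum_i\big(g_i^\star(w_i+q_i)-g_i^\star(w_i)\big)\le\beta\ip xq-\frac{\beta^2}{2\eta L_f}\norm q^2.
\]
Let $V=\sum_i\big[\Dc_{\phi^\star}(z_i,z_\star)+\Dc_{g_i^\star}(w_i,\nabla g_i(x_\star))\big]$. Its linear terms add up to a constant, because $\sum_i(z_i+w_i)=0$. Adding the two inequalities thus gives
\[
\Delta V\le-\frac{\beta^2}{\mu_\phi}\Big(\frac1{2\alpha}-1\Big)\norm q^2.
\]
Since $0\le V=O(\norm{\xi-\xi^\star}^2)$, we get $\sum_k\norm{q^{(k)}}^2=O(\norm{\xi^{(0)}-\xi^\star}^2)$. The same bound holds for $\Pi z$, because $\norm{\Pi z^+}\le(1-\delta)\norm{\Pi z}+\beta\norm q$, and hence for $z^+-z=-\Lambda z-\beta q$. Lemma~\ref{lem:sum} completes the proof. \qed

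\end{document}
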